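# Parameter identification from finitely many cumulants in linear causal models under general confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tramontano, Drton and Etesami characterized the generically identifiable direct effects in linear non-Gaussian models given by an acyclic directed mixed graph. Their theorem assumes that groups of errors not joined by a bidirected edge are independent, and they ask whether moment conditions can replace this assumption. We show that their criterion remains necessary and sufficient if only the corresponding cumulants up to a finite order vanish. Our main result locates the least sufficient order for every graph: it lies between $k_0$ and $k_0+3$, where $k_0$ is a graph invariant that can be computed in polynomial time. We also find the exact worst case over all graphs on $p\ge3$ nodes, which is $\lceil(1+\sqrt{16p-15})/2\rceil$.

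## 1. Introduction

Mixed graphs describe causal systems in which some common causes are not measured. An acyclic directed mixed graph (ADMG) $\mathcal G=(V,E_\to,E_\leftrightarrow)$ on $p$ nodes specifies the equations

$$X_v=\sum_{w\to v}\lambda_{wv}X_w+\varepsilon_v,\qquad v\in V,$$

and its bidirected edges indicate where the errors may be dependent. Tramontano, Drton and Etesami (2024), cited below as TDE, leave the form of this dependence unrestricted. Their main theorem is a path criterion that is necessary and sufficient for the generic identifiability of the coefficients $\lambda_{wv}$.

That theorem takes missing bidirected edges to mean independence, which imposes infinitely many constraints. In their Section 8, TDE ask whether the criterion extends to weaker moment conditions. The number of moments needed matters, because high moments are hard to estimate.

**Example 1.1.** The double confounder graph of TDE has edges $1\to2$, $1\to3$, $2\to3$, $1\leftrightarrow2$ and $1\leftrightarrow3$. Independence of $\varepsilon_2$ and $\varepsilon_3$ generically identifies all three coefficients. Zero correlation gives only one equation. Vanishing cross-cumulants up to order three give three equations, but we will see that these have a second real solution for an open set of parameters. Order four suffices.

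We replace independence by the vanishing of the corresponding cumulants up to order $k$. Let $k^*(\mathcal G)$ be the least order at which these constraints generically determine the coefficients as precisely as independence does. From this order on, the criterion of TDE holds in the larger model. We prove that

$$k_0(\mathcal G)\le k^*(\mathcal G)\le k_0(\mathcal G)+3\quad\text{for every ADMG},$$

where $k_0(\mathcal G)$ is a graphical invariant computable in polynomial time (Theorems 3.7 and 4.1). We also prove that

$$\max_{|V|=p}k^*(\mathcal G)=\Big\lceil\tfrac12\big(1+\sqrt{16p-15}\big)\Big\rceil\quad\text{for every }p\ge3$$

(Theorem 5.2). Most graphs need far less: order five suffices for almost all bidirected graphs, whatever the directed edges are (Corollary 3.8).

### 1.1. Related Work

The closest work is TDE, from which we take the removable ancestors, the path ranks and the linear system that describes the fiber under independence. Their Theorem 5.6 justifies their genericity assumption with cumulants up to order $2(p+1)$. This bound ignores the edges of the graph and comes with no lower bound. For $p=100$ it equals 202, while the exact worst case is 21.

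Order two is the classical problem of identification from covariances. Brito and Pearl (2002) showed that covariances suffice for bow-free graphs. Foygel, Draisma and Drton (2012) gave a sufficient condition and a necessary condition in terms of half-treks, both checked by maximum flows. Their necessary condition comes from a Jacobian in which each missing bidirected edge can serve only one of its endpoints. Our lower bound extends this idea to higher orders. The main new work is the nearly matching upper bound.

Moment conditions replace independence in the component analysis of Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025), and in the causal discovery results of Mesters et al. (2026). Wang and Drton (2023) use higher moments to learn bow-free graphs. Saengkyongam et al. (2022) study how independent instruments identify more than uncorrelated ones. Tramontano et al. (2025), Dai et al. (2026) and Boushehrian, Salehkaleybar and Kiyavash (2026) treat latent variables that act linearly. To our knowledge, no earlier work determines the order needed for a general ADMG under unrestricted confounding.

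### 1.2. Organization of the Paper

Section 2 defines the model and the problem. Section 3 proves the graphical bounds on the order, and Section 4 shows how to compute them. Section 5 determines the worst case. Section 6 relates generic cumulants to error distributions, and Section 7 lists open questions.

### 1.3. Notation

We label the nodes $V=\{1,\dots,p\}$ so that $u\to v$ implies $u<v$. The directed and bidirected parts of $\mathcal G$ are $\mathcal G_D$ and $\mathcal G_B$. The parents, ancestors and bidirected neighbors (siblings) of $v$ are $\mathrm{pa}(v)$, $\mathrm{an}(v)$ and $\mathrm{sib}(v)$, and $\mathrm{Sib}(v)=\mathrm{sib}(v)\cup\{v\}$. The words *adjacent*, *connected* and *component* always refer to $\mathcal G_B$ and its induced subgraphs.

The space $\mathbb R^{\mathcal G_D}$ consists of the matrices $\Lambda=(\lambda_{uv})$ supported on the directed edges. We put $B_\Lambda=(I-\Lambda)^{-T}$. Its $(v,u)$ entry vanishes unless $u\in\mathrm{an}(v)$, where we count $v$ as its own ancestor.

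For a multi-index $\alpha\in\mathbb N_0^V$ we write $|\alpha|=\sum_v\alpha_v$ and $x^\alpha=\prod_vx_v^{\alpha_v}$. The unit multi-indices are $e_v$. We call $\alpha$ and $x^\alpha$ connected if $\operatorname{supp}\alpha$ is connected. The span of the disconnected monomials of degree $j$ is $\mathcal I_j$, and $\mathcal I_j\circ A=\{f(Ax):f\in\mathcal I_j\}$.

## 2. Cumulant Models for Mixed Graphs and Identifiability

TDE work with the set $\mathcal M(\mathcal G_B)$ of error vectors that satisfy the connected set Markov property (Richardson, 2003). This property says that $\varepsilon_U$ and $\varepsilon_{U'}$ are independent whenever $U$ and $U'$ are disjoint and no bidirected edge joins them. It forces the joint cumulant $\kappa_\alpha(\varepsilon)$ to vanish for every disconnected $\alpha$. We keep only finitely many of these consequences.

**Definition 2.1.** For $k\ge2$, let $\mathcal M_k(\mathcal G_B)$ be the set of random vectors $\varepsilon$ with finite $k$-th moments such that $\kappa_\alpha(\varepsilon)=0$ for all disconnected $\alpha$ with $|\alpha|\le k$. The *model of order $k$* consists of the vectors $X=B_\Lambda\varepsilon$ with $\Lambda\in\mathbb R^{\mathcal G_D}$ and $\varepsilon\in\mathcal M_k(\mathcal G_B)$.

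Let $\mathcal C_k$ be the space of arrays $C=(c_\alpha)_{2\le|\alpha|\le k}$ whose disconnected entries are zero. Let $\mathcal C_k^+$ be the open subset on which the covariance matrix, formed by the entries of degree two, is positive definite. We regard $C$ as a linear functional on polynomials through $C(x^\alpha)=c_\alpha$. If $\varepsilon$ has cumulants $C$, multilinearity gives $\kappa_\alpha(A\varepsilon)=C((Ax)^\alpha)$.

Let $X=B_\Lambda\varepsilon$. The errors that belong to a competing matrix $\tilde\Lambda$ are $A\varepsilon$, where

$$A=(a_{vu})=(I-\tilde\Lambda)^TB_\Lambda.\tag{2.1}$$

This matrix has unit diagonal, and $a_{vu}=0$ unless $u\in\mathrm{an}(v)$. The matrices compatible with the law of $X$ in the model of order $k$ form the fiber

$$\mathcal F_k(\Lambda,C)=\{\tilde\Lambda\in\mathbb R^{\mathcal G_D}:\ C((Ax)^\alpha)=0\text{ for all disconnected }\alpha,\ |\alpha|\le k\}.\tag{2.2}$$

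A statement holds *generically* if it holds outside a Lebesgue null subset of $\mathbb R^{\mathcal G_D}\times\mathcal C_k^+$. All exceptional sets below are semialgebraic. They are therefore measurable, and they are null exactly when they have empty interior (Bochnak, Coste and Roy, 1998). A parameter is *generically identifiable at order $k$* if, generically, it is constant on $\mathcal F_k(\Lambda,C)$.

We now recall the objects of TDE. The *removable ancestors* of $v$ are

$$R_v=\{u\in\mathrm{an}(v):\mathrm{Sib}(u)\not\subseteq\mathrm{Sib}(v)\}.$$

For $Q\subseteq\mathrm{pa}(v)$, the rank $r^v_Q$ is the largest number of vertex-disjoint directed paths from $R_v$ to $Q$, with trivial paths allowed. Under independence and their genericity assumption, TDE show in their Lemma 3.3 that the fiber is the affine space

$$\mathcal F_\infty(\Lambda)=\{\tilde\Lambda\in\mathbb R^{\mathcal G_D}:a_{vu}=0\text{ for all }v\in V,\ u\in R_v\}.$$

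Their Theorem 3.6 concludes that $\lambda_{Q,v}$ is generically identifiable if and only if

$$r^v_{\mathrm{pa}(v)\setminus Q}=r^v_{\mathrm{pa}(v)}-|Q|.\tag{2.3}$$

We will see that $\mathcal F_2\supseteq\mathcal F_3\supseteq\dots\supseteq\mathcal F_\infty$.

**Definition 2.2.** The *identification order* $k^*(\mathcal G)$ is the least $k\ge2$ such that $\mathcal F_k(\Lambda,C)=\mathcal F_\infty(\Lambda)$ generically.

**Problem.** *How can $k^*(\mathcal G)$ be read from the graph?*

## 3. Necessary and Sufficient Orders for Generic Identifiability

We first reduce the polynomial system (2.2) to its linearization, at the cost of one order. We then compare the linearization with a packing problem in the graph.

Call a real or complex lower triangular matrix $A$ with unit diagonal *admissible* if $a_{vu}\ne0$ implies $\mathrm{Sib}(u)\subseteq\mathrm{Sib}(v)$. Thus $\tilde\Lambda\in\mathcal F_\infty(\Lambda)$ if and only if the matrix (2.1) is admissible. The first lemma is an algebraic counterpart of Lemma 3.3 in TDE.

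**Lemma 3.1.** *Let $A$ be lower triangular with unit diagonal, and let $j\ge2$. Then $\mathcal I_j\circ A=\mathcal I_j$ if and only if $A$ is admissible. In particular, $\mathcal F_\infty\subseteq\mathcal F_k$ for every $k$.*

*Proof.* Let $A$ be admissible and $\alpha$ disconnected. Split $\operatorname{supp}\alpha$ into nonempty sets $D_1,D_2$ with no edge between them. Each monomial of $(Ax)^\alpha$ has support $D_1'\cup D_2'$, where $D_i'$ is nonempty and every $u_i\in D_i'$ satisfies $\mathrm{Sib}(u_i)\subseteq\mathrm{Sib}(v_i)$ for some $v_i\in D_i$. If $u_2\in\mathrm{Sib}(u_1)$, then $u_2\in\mathrm{Sib}(v_1)$. This gives $v_1\in\mathrm{Sib}(u_2)\subseteq\mathrm{Sib}(v_2)$, which is false. So the monomial is disconnected. Hence $\mathcal I_j\circ A\subseteq\mathcal I_j$, and the two spaces have equal dimension.

Conversely, assume $\mathcal I_j\circ A=\mathcal I_j$ and let $w\notin\mathrm{Sib}(v)$. Then $(Ax)_v(Ax)_w^{j-1}$ contains no connected monomial. The coefficient of $x_w^j$ gives $a_{vw}=0$. For $u\in\mathrm{sib}(w)$, the coefficient of $x_ux_w^{j-1}$ then gives $a_{vu}=0$. Thus $A$ is admissible. ∎

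We use the following classical result of Lindström (1973) and Gessel and Viennot (1985).

**Lemma 3.2.** *Let $U,P\subseteq V$ have the same size. The minor $\det(B_\Lambda)_{P,U}$ is a nonzero polynomial in $\Lambda$ if and only if there are $|U|$ vertex-disjoint directed paths from $U$ to $P$.*

Call $\Lambda$ *regular* if none of these nonzero polynomials vanishes at $\Lambda$. Put

$$r=\sum_vr^v_{\mathrm{pa}(v)},\qquad\delta=|E_\to|-r.$$

Write $\tilde\Lambda=\Lambda-\Theta$. Then $A=I+N$ with $N=\Theta^TB_\Lambda$. The entry

$$n_{vu}=\sum_{w\in\mathrm{pa}(v)}\theta_{wv}(B_\Lambda)_{wu}$$

is a linear form in column $v$ of $\Theta$. It is zero unless $u\in\mathrm{an}(v)\setminus\{v\}$. We have $\mathcal F_\infty(\Lambda)=\Lambda-\mathcal K_\infty$, where

$$\mathcal K_\infty=\{\Theta:n_{vu}=0\text{ for all }v\in V,\ u\in R_v\}.$$

By Lemma 3.2, $\dim\mathcal K_\infty\ge\delta$ for every real or complex $\Lambda$, with equality if $\Lambda$ is regular.

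The linear parts of the equations (2.2) at $\Theta=0$ are

$$L_\alpha=\sum_{v\in\operatorname{supp}\alpha}\alpha_v\sum_uc_{\alpha-e_v+e_u}\,n_{vu}.\tag{3.1}$$

Let $\mathcal K_k$ be the common kernel of the forms $L_\alpha$ with $\alpha$ disconnected and $|\alpha|\le k$. Lemma 3.1 implies $\mathcal K_k\supseteq\mathcal K_\infty$.

**Lemma 3.3.**

*(a) If $\dim\mathcal K_k>\delta$ generically, then $\dim\mathcal F_k>\delta$ generically.*

*(b) If $\dim\mathcal K_k=\delta$ at one point of $\mathbb R^{\mathcal G_D}\times\mathcal C_k$, then $\mathcal F_{k+1}=\mathcal F_\infty$ generically.*

*Proof.* Let $\Phi_k$ be the polynomial map that sends $(\Lambda,C)$ to the array $(C((B_\Lambda x)^\alpha))_{2\le|\alpha|\le k}$ of cumulants of $X$. The array $C$ is a polynomial function of $\Lambda$ and $\Phi_k(\Lambda,C)$. Projection to the first factor therefore identifies the fiber of $\Phi_k$ with $\mathcal F_k$, and the kernel of its differential with $\mathcal K_k$. Part (a) follows from the constant rank theorem at the points where the differential has maximal rank.

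For (b), we work over $\mathbb C$. Since $\dim\mathcal K_k\ge\delta$ everywhere, the hypothesis gives $\dim\mathcal K_k=\delta$ generically. Recall that the generic fiber of a polynomial map on a complex affine space has the same dimension as the generic kernel of its differential (Shafarevich, 2013). So for generic real $(\Lambda,C)$, the complex fiber $\mathcal F_k$ has dimension $\delta$. Fix such a point.

By Lemma 3.1, for each $j\ge2$,

$$\Lambda''\in\mathcal F_\infty(\Lambda')\iff\mathcal I_j\circ(I-\Lambda'')^T=\mathcal I_j\circ(I-\Lambda')^T.$$

The sets $\mathcal F_\infty(\Lambda')$ are thus the classes of an equivalence relation, and every fiber (2.2) is a union of classes. Each class is an affine space of dimension at least $\delta$. A class contained in $\mathcal F_k$ must then be an irreducible component of $\mathcal F_k$. Hence $\mathcal F_k$ consists of finitely many classes.

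Take one of these classes other than $\mathcal F_\infty(\Lambda)$, and let $A$ be the matrix (2.1) of a representative. This matrix is not admissible, so some polynomial in $\mathcal I_{k+1}\circ A$ contains a connected monomial. The class can therefore lie in $\mathcal F_{k+1}$ only if the connected entries of degree $k+1$ satisfy a nontrivial linear equation. These entries are free coordinates of $\mathcal C_{k+1}$, and they do not affect $\mathcal F_k$. Almost every choice of them removes all classes except $\mathcal F_\infty(\Lambda)$. Fubini's theorem finishes the proof. ∎

We now define the graphical invariant. Put $S_v=R_v\cap\mathrm{sib}(v)$. A *$v$-basis* is the set of starting nodes of $r^v_{\mathrm{pa}(v)}$ vertex-disjoint directed paths from $R_v$ to $\mathrm{pa}(v)$. For regular $\Lambda$, Lemma 3.2 says that $U\subseteq R_v$ is a $v$-basis exactly when $(n_{vu})_{u\in U}$ is a basis of the span of $(n_{vu})_{u\in R_v}$.

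**Definition 3.4.** Let $u\in S_v$. A *witness* for $(v,u)$ is a disconnected set $D$ such that $v\in D$ and $D\cup\{u\}$ is connected. A *$k$-system* consists of

1. a $v$-basis $U_v$ for every node $v$, and
2. a witness for every pair $(v,u)$ with $u\in U_v\cap S_v$,

chosen so that no set $D$ is used more than $\binom k{|D|}$ times. The *witness order* $k_0(\mathcal G)$ is the least $k\ge2$ for which a $k$-system exists.

The capacity $\binom k{|D|}$ is the number of multi-indices with support $D$ and degree at most $k$. For $u\in S_v$, the set

$$W_v(u)=\mathrm{sib}(u)\setminus\mathrm{Sib}(v)$$

is nonempty, and each $w\in W_v(u)$ gives the witness $\{v,w\}$. Hence $k_0(\mathcal G)$ is finite.

**Example 3.1.** In the double confounder graph, the bases must be $U_2=\{1\}$ and $U_3=\{1,2\}$. The pairs $(2,1)$ and $(3,1)$ need witnesses, and $\{2,3\}$ is the only disconnected set. A $k$-system exists if and only if $\binom k2\ge2$, so $k_0=3$.

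To connect witnesses with the linearization, consider the space

$$T=\{\Theta:n_{vu}=0\text{ for all }v\in V,\ u\notin\mathrm{Sib}(v)\}\supseteq\mathcal K_\infty.$$

Let $D=\operatorname{supp}\alpha$ be disconnected. On $T$, a nonzero term of (3.1) requires that $v\in D$, that $u\in\mathrm{sib}(v)\cap\mathrm{an}(v)$, and that $\alpha-e_v+e_u$ is connected. Since $u$ is adjacent to $v$, the set $D\cup\{u\}$ is then connected. Consequently $u\notin D$, and $u$ has a neighbor in every component of $D$. A neighbor outside the component of $v$ shows that $u\in S_v$. Therefore

$$L_\alpha|_T=\sum_{(v,u)\text{ witnessed by }\operatorname{supp}\alpha}\alpha_v\,c_{\alpha-e_v+e_u}\,n_{vu}.\tag{3.2}$$

**Lemma 3.5.** *If $\mathcal K_k=\mathcal K_\infty$ for some regular $\Lambda$ and some $C\in\mathcal C_k$, then a $k$-system exists.*

*Proof.* Let $s=\dim T-\delta$. There are $s$ distinct multi-indices $\alpha$ with $|\alpha|\le k$ whose forms $L_\alpha|_T$ are linearly independent. Expand their exterior product using (3.2). A nonzero term selects one pair $(v,u)$ for each $\alpha$, witnessed by $\operatorname{supp}\alpha$, so that the $s$ forms $n_{vu}$ are independent on $T$. Each set $D$ occurs at most $\binom k{|D|}$ times as a support.

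Add a maximal independent family of forms $n_{vu}$ with $u\in R_v\setminus S_v$. These forms define $T$. The combined family is therefore independent and has $\operatorname{codim}T+s=r$ members. It gives a $v$-basis for every $v$. ∎

The converse is harder, because the same cumulant occurs in many of the forms (3.2) and the terms of a determinant may cancel. We prevent this by raising the degree of each chosen equation by one.

**Lemma 3.6.** *Suppose that a $k$-system exists, and let $\Lambda$ be regular. Put $K=k+1$ if $k\le3$ and $K=k+2$ otherwise. Then $\mathcal K_K=\mathcal K_\infty$ for some $C\in\mathcal C_K$.*

*Proof.* The form $L_\alpha$ involves only entries of $C$ of degree $|\alpha|$. We may thus choose the entries of different degrees separately.

*Step 1: degree two.* Let the covariance matrix be the identity. For nonadjacent $w<v$ we get $L_{e_v+e_w}=n_{vw}+n_{wv}=n_{vw}$. Hence $\mathcal K_K\subseteq T$.

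*Step 2: degree $k+2$.* If $k\le3$, put $S_v'=S_v$ and choose nothing in this degree.

Let $k\ge4$. For each $v$, take a maximal family of disjoint pairs $\{u,u'\}\subseteq S_v$ such that neither of $W_v(u)$ and $W_v(u')$ contains the other. Let $S_v'$ be the set of unpaired elements of $S_v$. For each paired $u$ with partner $u'$, choose $w\in W_v(u)\setminus W_v(u')$ and put

$$\alpha=ke_v+e_{u'}+e_w,\qquad\beta=(k-1)e_v+e_u+e_{u'}+e_w.$$

Here $\alpha$ is disconnected and $\beta$ is connected. Set $c_\beta=1$ for all $\beta$ selected in this way, and set the other entries of degree $k+2$ to zero.

We evaluate (3.1) for this $\alpha$. A term that removes $u'$ or $w$ leaves an exponent of at least $k$ at $v$, and no selected multi-index has such an exponent. A term that replaces $v$ by $y\ne v$ involves $(k-1)e_v+e_y+e_{u'}+e_w$. If this multi-index was selected, then it was selected for the node $v$, because a selected multi-index has only one exponent above one. Its support then contains exactly two siblings of $v$, and they are partners. This forces $y=u$. Hence $L_\alpha=k\,n_{vu}$.

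For every $k$ we have now arranged that

$$\mathcal K_K\subseteq T':=\{\Theta\in T:n_{vu}=0\text{ for all }v\in V,\ u\in S_v\setminus S_v'\}.$$

The sets $S_v'$ have the following property.

(P) *Let $u,u'\in S_v'$, and let $D,D'$ be witnesses of size at most $k$ for $(v,u)$ and $(v,u')$. If $D\cup\{u\}=D'\cup\{u'\}$, then $u=u'$.*

Suppose instead that $u\ne u'$. Then $u'$ lies in $D$, in the component of $v$. A neighbor $w$ of $u$ in another component of $D$ belongs to $W_v(u)\setminus W_v(u')$. By symmetry, $D'$ contains some $w'\in W_v(u')\setminus W_v(u)$. Now $D$ contains the four distinct nodes $v,u',w,w'$, so $k\ge4$. But then $\{u,u'\}$ could be added to the maximal family of pairs. This proves (P).

*Step 3: degrees $3,\dots,k+1$.* The spaces $T'$ and $\mathcal K_\infty$ split according to the columns of $\Theta$, so $T'/\mathcal K_\infty=\bigoplus_vY_v$. Let $U_v$ be the bases of the given $k$-system. The forms $n_{vu}$ with $u\in U_v$ span the dual space $Y_v^*$, and those with $u\notin S_v'$ vanish on $T'$. Select a basis of $Y_v^*$ among the remaining ones.

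Assign to each selected pair $(v,u)$ a multi-index of degree at most $k$ whose support is the witness of that pair. The capacities allow these multi-indices to be distinct. They form a set $\mathcal A$ of size $\sum_v\dim Y_v$.

Call a map $\tau:\mathcal A\to V$ *feasible* if there are nodes $u_\alpha\in S'_{\tau(\alpha)}$, $\alpha\in\mathcal A$, such that

- $\operatorname{supp}\alpha$ is a witness for $(\tau(\alpha),u_\alpha)$, and
- for every $v$, the forms $n_{vu_\alpha}$ with $\tau(\alpha)=v$ are a basis of $Y_v^*$.

A feasible map exists by construction. Choose a feasible $\sigma$ that maximizes $\sum_{\alpha\in\mathcal A}\alpha_{\sigma(\alpha)}$, and put

$$\alpha^+=\alpha+e_{\sigma(\alpha)}.$$

Then $\alpha^+$ has the same support as $\alpha$, and $3\le|\alpha^+|\le k+1$. Let $M$ be the square matrix of the forms $L_{\alpha^+}$, $\alpha\in\mathcal A$, on $\bigoplus_vY_v$. It remains to show that $\det M$ is a nonzero polynomial in $C$.

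Laplace expansion along the column blocks gives

$$\det M=\sum_\tau\pm\prod_v\det M_v(\tau).\tag{3.3}$$

The sum runs over the maps $\tau$ with $|\tau^{-1}(v)|=\dim Y_v$ for all $v$, and $M_v(\tau)$ is the submatrix with rows $\tau^{-1}(v)$ in block $v$. If the product for $\tau$ is nonzero, then expanding its determinants row by row with (3.2) shows that $\tau$ is feasible.

Give the variable $c_\beta$ the weight $\omega(\beta)=\sum_z\binom{\beta_z}2$. In (3.2) the node $u$ lies outside the support, so

$$\omega(\alpha^+-e_v+e_u)=\omega(\alpha^+)+1-\alpha_v^+.$$

Hence the product for $\tau$ is homogeneous of weight $\omega_0-\sum_\alpha\alpha^+_{\tau(\alpha)}$, where $\omega_0$ does not depend on $\tau$. For feasible $\tau\ne\sigma$, the choice of $\sigma$ gives

$$\sum_\alpha\alpha^+_{\tau(\alpha)}=\sum_\alpha\alpha_{\tau(\alpha)}+\big|\{\alpha:\tau(\alpha)=\sigma(\alpha)\}\big|<\sum_\alpha\alpha_{\sigma(\alpha)}+|\mathcal A|=\sum_\alpha\alpha^+_{\sigma(\alpha)}.$$

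Thus no other nonzero term of (3.3) has the weight of the term for $\sigma$.

Finally, row $\alpha$ of $M_v(\sigma)$ is

$$(\alpha_v+1)\sum_uc_{\alpha+e_u}\,n_{vu},$$

where $u$ ranges over the nodes of $S_v'$ for which $\operatorname{supp}\alpha$ witnesses $(v,u)$. The multi-indices $\alpha+e_u$ are connected. By (P), they are distinct for distinct pairs $(\alpha,u)$ in this block. Set $c_{\alpha+e_u}=1$ if $u=u_\alpha$, and $c_{\alpha+e_u}=0$ otherwise. The block becomes invertible, so $\det M_v(\sigma)$ is a nonzero polynomial. The product of these polynomials over $v$ is nonzero, and hence so is $\det M$. ∎

We can now state the main result.

**Theorem 3.7.** *Let $\mathcal G$ be an ADMG with witness order $k_0$. Then*

$$k_0\le k^*(\mathcal G)\le k_0+3,$$

*and $k^*(\mathcal G)\le k_0+2$ if $k_0\le3$. Moreover:*

*(i) For $k\ge k^*(\mathcal G)$, $v\in V$ and $Q\subseteq\mathrm{pa}(v)$, the vector $\lambda_{Q,v}$ is generically identifiable at order $k$ if and only if $r^v_{\mathrm{pa}(v)\setminus Q}=r^v_{\mathrm{pa}(v)}-|Q|$.*

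*(ii) For $2\le k<k_0$, generically $\dim\mathcal F_k>\dim\mathcal F_\infty$. In particular, $\Lambda$ is not generically identifiable at order $k$.*

*Proof.* If $k<k_0$, Lemma 3.5 gives $\dim\mathcal K_k>\delta$ for all regular $\Lambda$ and all $C$. Lemma 3.3(a) then gives (ii) and the lower bound. The upper bounds follow from Lemma 3.6 with $k=k_0$ and Lemma 3.3(b).

For (i), let $\Lambda$ be regular and $\mathcal F_k=\mathcal F_\infty$. The vector $\tilde\lambda_{Q,v}$ is constant on this fiber if and only if every element of the left kernel of $(B_\Lambda)_{\mathrm{pa}(v),R_v}$ vanishes on $Q$. This kernel has dimension $|\mathrm{pa}(v)|-r^v_{\mathrm{pa}(v)}$. Its subspace of vectors that vanish on $Q$ has dimension $|\mathrm{pa}(v)|-|Q|-r^v_{\mathrm{pa}(v)\setminus Q}$. The two dimensions agree exactly when (2.3) holds. ∎

**Remark 3.1.** Let $\varepsilon\in\mathcal M(\mathcal G_B)$ have finite $k$-th moments. Its fiber in the model of TDE lies between $\mathcal F_\infty$ and $\mathcal F_k$. For errors with generic cumulants, part (i) thus contains their theorem, and it also excludes competitors that satisfy only the cumulant constraints. Unlike their statement, ours requires finite moments.

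**Corollary 3.8.**

*(a) If every node has at most $b\ge1$ parents that are also its siblings, then $k_0\le\lceil2\sqrt b\rceil+1$ and $k^*\le\lceil2\sqrt b\rceil+4$.*

*(b) Draw each bidirected edge independently with a fixed probability $q\in(0,1)$. With probability tending to one as $p\to\infty$, every ADMG with this bidirected part has $k^*\le5$.*

*Proof.* (a) The set $\mathrm{pa}(v)\setminus\mathrm{sib}(v)$ lies in $R_v$. Trivial paths show that its forms $n_{vu}$ are independent, so it extends to a $v$-basis. This basis has at most $b$ elements in $S_v$. Give each of them a witness of size two. A set $\{v,w\}$ is then used at most $2b$ times, and $\binom k2\ge2b$ for $k=\lceil2\sqrt b\rceil+1$.

(b) By the Chernoff and union bounds, with probability tending to one, $|\mathrm{sib}(u)\setminus\mathrm{Sib}(v)|\ge q(1-q)p/2$ for all $u\ne v$. For $u\in S_v$, any two elements of this set form a witness together with $v$. For large $p$, each pair $(v,u)$ therefore has at least $3p$ witnesses of size three. Each triple witnesses at most $3p$ pairs. Hall's theorem provides distinct witnesses for all pairs, so $k_0\le3$. ∎

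**Example 3.2.** Take $n$ exposures and $m\ge2$ outcomes, with a directed edge from each exposure to each outcome. Include all bidirected edges except those between two outcomes. Each of the $mn$ coefficients needs a witness. The witnesses are the sets of at least two outcomes, and their total capacity is

$$\sum_{d=2}^m\binom md\binom kd=\binom{k+m}m-1-mk.$$

Sharing the capacity of each set equally among its members gives every outcome a fraction $1/m$ of this total. By Hall's theorem, a $k$-system exists if and only if the total is at least $mn$. For fixed $m$, Theorem 3.7 gives $k^*=(m\cdot m!\,n)^{1/m}+O(1)$.

## 4. Certifying the Order

A pair $(v,u)$ can have exponentially many witnesses. We show that a short list of them is enough. The remaining problem is a maximum flow problem of the kind used by Foygel, Draisma and Drton (2012) and by TDE.

**Theorem 4.1.** *The witness order $k_0(\mathcal G)$ can be computed in time polynomial in $p$.*

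*Proof.* The number $r\le p^2$ is found by $p$ maximum flow computations with unit node capacities. By Corollary 3.8(a), only the values $k\le\lceil2\sqrt p\rceil+1$ need to be tested. Fix such a $k$.

For each pair $(v,u)$ with $u\in S_v$, list $r$ witnesses of size at most $k$, or all of them if there are fewer. If a $k$-system exists, then there is one that uses only listed witnesses. To see this, keep the witnesses of all pairs whose lists are complete, and treat the other pairs one at a time. Each has $r$ listed witnesses of positive capacity, and fewer than $r$ sets are already in use.

The lists can be built quickly. Let $D$ be a witness for $(v,u)$ with $|D|\ge3$, and let $w$ be a neighbor of $u$ in a component of $D$ that does not contain $v$. Extend the path $v\leftrightarrow u\leftrightarrow w$ to a spanning tree of $D\cup\{u\}$. This tree has a leaf outside $\{v,u,w\}$, and deleting that leaf from $D$ gives a smaller witness. So every witness is reached from one of size two by adding one node at a time, passing only through witnesses. A breadth-first search that stops after $r$ witnesses tests $O(rp)$ sets.

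Now form a network with source $s$ and sink $t$. It has a node $(v,u)$ of capacity one for each $u\in\mathrm{an}(v)\setminus\{v\}$, and a node of capacity $\binom k{|D|}$ for each listed set $D$. The arcs have unlimited capacity and are

- $s\to D$ for each listed set $D$;
- $D\to(v,u)$ if $D$ is listed for $(v,u)$;
- $s\to(v,u)$ if $u\in R_v\setminus S_v$;
- $(v,u)\to(v,u')$ if $u\to u'$ is an edge of $\mathcal G$;
- $(v,u)\to t$ if $u\in\mathrm{pa}(v)$.

An integral flow gives, for each $v$, vertex-disjoint paths from $R_v$ to $\mathrm{pa}(v)$, with a witness for each starting node in $S_v$. The converse also holds. At most $r^v_{\mathrm{pa}(v)}$ paths belong to $v$, so integral flows of size $r$ correspond to $k$-systems with listed witnesses. The network has polynomial size, and an integral maximum flow can be found in polynomial time (Cormen et al., 2009, Chapter 26). ∎

## 5. The Worst-Case Order

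Theorem 3.7 leaves a gap of at most three. For the worst case over all graphs, a different argument closes it. The argument uses only cumulants of two errors at a time. It begins with a dimension count of a standard type; see, for example, Balan, Casazza and Edidin (2006) and the proof of Theorem 5.6 in TDE. We write $a_v=(Ax)_v$ for the linear form given by row $v$ of (2.1).

**Theorem 5.1.** *For each nonadjacent pair $w<v$, let $J_{vw}$ be a set of pairs $(s,t)$ of positive integers with $s+t\le k$. Assume that*

$$(1,1)\in J_{vw}\quad\text{and}\quad|J_{vw}|>|\mathrm{pa}(v)|+|\mathrm{pa}(w)|.$$

*For every $\Lambda$ and almost every $C\in\mathcal C_k^+$, the set of real solutions $\tilde\Lambda$ of the equations*

$$C(a_v^sa_w^t)=0,\qquad w<v\text{ nonadjacent},\ (s,t)\in J_{vw},\tag{5.1}$$

*is $\mathcal F_\infty(\Lambda)$.*

*Proof.* The elements of $\mathcal F_\infty(\Lambda)$ are solutions by Lemma 3.1.

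Fix a nonadjacent pair $w<v$. The forms $a_v,a_w$ depend on $|\mathrm{pa}(v)|+|\mathrm{pa}(w)|$ entries of $\tilde\Lambda$. Let $Z$ be the set of values of these entries for which some edge $u\leftrightarrow u'$ violates

$$a_{vu}a_{wu'}=a_{vu'}a_{wu}.\tag{5.2}$$

At a point of $Z$, the restrictions of $a_v$ and $a_w$ to the variables $x_u,x_{u'}$ are linearly independent. So are the restrictions of the products $a_v^sa_w^t$. All monomials in $x_u,x_{u'}$ are connected, so the equations for this pair define a subspace of codimension $|J_{vw}|$ in $\mathcal C_k$. The union of these subspaces over $Z$ is semialgebraic of dimension at most

$$\dim Z+\dim\mathcal C_k-|J_{vw}|<\dim\mathcal C_k.$$

Hence, for almost every $C$, every solution of (5.1) satisfies (5.2) for all nonadjacent pairs and all bidirected edges.

Take such a solution. We show by induction on $v$ that $\operatorname{supp}a_v\subseteq\mathrm{Sib}(v)$. Let $w<v$ be nonadjacent to $v$, and put $d=a_v-a_{vw}a_w$. Its coefficients satisfy $d_w=0$, and $d_ua_{wu'}=d_{u'}a_{wu}$ for every edge $u\leftrightarrow u'$. Thus, if $d_u=0$ and $a_{wu}\ne0$, then $d$ vanishes on $\mathrm{Sib}(u)$.

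The choice $u=w$ shows that $d$ vanishes on $\mathrm{Sib}(w)$, which contains $\operatorname{supp}a_w$ by induction. A second application shows that $d$ vanishes on $\mathrm{Sib}(u)$ for every $u\in\operatorname{supp}a_w$. All monomials of $d\,a_w$ are therefore disconnected, and

$$0=C(a_va_w)=C(d\,a_w)+a_{vw}C(a_w^2)=a_{vw}C(a_w^2).$$

Positive definiteness gives $a_{vw}=0$, which completes the induction.

Finally, let $w\notin\mathrm{Sib}(v)$, in either order, and let $u\in\mathrm{sib}(w)$. Equation (5.2) for the edge $u\leftrightarrow w$ gives $a_{vu}=a_{vw}a_{wu}=0$. So $A$ is admissible. ∎

**Remark 5.1.** The cross-cumulants of $(Y,Z)$ with $s\le d$ and $t\le d'$ vanish exactly when $\operatorname{Cov}(Y^s,Z^t)=0$ in the same range. This follows by taking the formal logarithm of the truncated moment generating function. The sets $J_{vw}=\{1\}\times\{1,\dots,d\}$ therefore cover competitors whose errors are only pairwise mean independent. The sets $J_{vw}=\{1,\dots,d\}^2$ describe the zeros of the population Hilbert–Schmidt independence criterion with kernel $(1+yz)^d$. In the double confounder graph, $d=2$ satisfies the hypothesis of Theorem 5.1. TDE use a quadratic kernel in their experiments, although their consistency theorem covers only characteristic kernels.

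**Theorem 5.2.** *Let $p\ge3$. Every ADMG on $p$ nodes has $k^*\le k$ if and only if $\binom k2\ge2p-2$. Equivalently,*

$$\max_{|V|=p}k^*(\mathcal G)=\Big\lceil\tfrac12\big(1+\sqrt{16p-15}\big)\Big\rceil.$$

*The maximum is attained by a graph in which every coefficient satisfies (2.3).*

*Proof.* There are $\binom k2$ pairs $(s,t)$ of positive integers with $s+t\le k$, and $|\mathrm{pa}(v)|+|\mathrm{pa}(w)|\le2p-3$ for $v\ne w$. Sufficiency follows from Theorem 5.1 and Fubini's theorem.

For necessity, take all directed edges $u\to v$ with $v\in\{p-1,p\}$ and $u<v$, and all bidirected edges except $p-1\leftrightarrow p$. Then $R_v=\mathrm{pa}(v)$ for all $v$, so $\mathcal F_\infty(\Lambda)=\{\Lambda\}$ and $\delta=0$. The only disconnected set is $\{p-1,p\}$. For every $\Lambda$, the matrix (2.1) ranges over the group $\mathcal U$ of unit lower triangular matrices that agree with the identity outside the last two rows. Thus (2.2) is a system of $\binom k2$ equations in the $2p-3$ free entries of $A$, and this system does not depend on $\Lambda$.

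Let $\binom k2\le2p-3$. If $\mathcal K_k\ne0$ generically, Lemma 3.3(a) gives $k^*>k$. Otherwise the system is square, and its Jacobian at $A=I$ is invertible for generic $C'\in\mathcal C_k$. We construct a second solution.

Let $\Omega$ be the symmetric matrix with unit diagonal, with $\Omega_{1,p-1}=\Omega_{1,p}=1/2$, and with all remaining off-diagonal entries zero. It is positive definite. Choose $C'$ with invertible Jacobian and with covariance matrix close to $\Omega$. Let $H\in\mathcal U$ subtract $x_1$ from the last two coordinates. We will modify $C'$ so that

$$C'\big((x_p-x_1)^s(x_{p-1}-x_1)^t\big)=0,\qquad s,t\ge1,\ s+t\le k.\tag{5.3}$$

A nontrivial linear combination of the polynomials in (5.3) is a nonzero multiple of $(x_p-x_1)(x_{p-1}-x_1)$. It thus has degree at least two in $x_1$. Hence (5.3) can be achieved by changing only entries $c'_\beta$ with $\beta_1\ge2$. These entries are connected, and by (3.1) they do not enter the Jacobian at $I$. In degree two only $c'_{2e_1}$ changes. The change is small, because $\Omega$ already satisfies (5.3) for $s=t=1$. So the modified array lies in $\mathcal C_k^+$.

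Define $C$ by $C(f)=C'(f(Hx))$. By (5.3), $C\in\mathcal C_k^+$. Since $C((Ax)^\alpha)=C'((AHx)^\alpha)$, the system for $C$ has the solution $A=H^{-1}\ne I$, with invertible Jacobian. By the implicit function theorem, a real solution other than $I$ exists for all arrays in a neighborhood of $C$. Hence $k^*>k$. ∎

For $p=3$, this graph is the double confounder graph. So its identification order is four, as stated in Example 1.1.

## 6. The Genericity Condition for the Cumulants

We have treated cumulants as free coordinates. The next lemma shows that this loses nothing, even if the errors must satisfy the full Markov property. It is a local version of Lemma 5.5(ii) in TDE.

**Lemma 6.1.** *Let $\Omega\in\mathcal C_2^+$. Every array in some neighborhood of $(\Omega,0,\dots,0)$ in $\mathcal C_k$ is the cumulant array of a vector in $\mathcal M(\mathcal G_B)$.*

*Proof.* Let $Z$ be standard normal. The Hermite polynomials are linearly independent, so for $1\le j\le k$ there is a bounded function $g_j$ with

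$$\mathbb E\big[g_j(Z)e^{tZ-t^2/2}\big]=t^j+O(t^{k+1}).$$

In particular, $\mathbb E[g_j(Z)]=0$. For connected $\beta$ with $2\le|\beta|\le k$ and small $\eta_\beta\in\mathbb R$, let $Y^\beta$ have density

$$1+\eta_\beta\prod_{v\in\operatorname{supp}\beta}g_{\beta_v}(z_v)$$

with respect to the standard Gaussian law on $\mathbb R^p$.

Let $U,U'$ be disjoint sets with no edge between them. If $\operatorname{supp}\beta\not\subseteq U\cup U'$, the marginal on $U\cup U'$ is standard Gaussian. Otherwise the connected set $\operatorname{supp}\beta$ lies in one of $U$ and $U'$. In both cases the marginal density factorizes, so $Y^\beta\in\mathcal M(\mathcal G_B)$. The cumulant generating function of $Y^\beta$ is

$$\tfrac12\|t\|^2+\log\big(1+\eta_\beta(t^\beta+O(\|t\|^{k+1}))\big).$$

Let $m$ be the number of these multi-indices, and choose $\rho>0$ such that $\Omega-m\rho^2I$ is positive definite. Put $\varepsilon=Y^0+\rho\sum_\beta Y^\beta$, with independent summands and $Y^0\sim N(0,\Omega-m\rho^2I)$. Independent sums preserve the Markov property, so $\varepsilon\in\mathcal M(\mathcal G_B)$. The map from $\eta$ to the cumulant array of $\varepsilon$ sends $0$ to $(\Omega,0,\dots,0)$. Its Jacobian at $0$ is diagonal with entries $\rho^{|\beta|}\prod_v\beta_v!$. The inverse function theorem gives the claim. ∎

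Multiplying all entries of degree at least three by the same nonzero number does not change $\mathcal F_k$. Any open set of exceptional parameters can therefore be rescaled to meet the region covered by Lemma 6.1. So a statement about $\mathcal F_k$ holds generically if and only if it holds for almost all $\Lambda$ and almost all nondegenerate cumulant arrays of vectors in $\mathcal M(\mathcal G_B)$.

**Remark 6.1.** Let $k<k_0$, and let $(\Lambda,C)$ be generic with $C$ in this region. Theorem 3.7(ii) and its proof give matrices $\tilde\Lambda\in\mathcal F_k\setminus\mathcal F_\infty$ arbitrarily close to $\Lambda$. Their error cumulants are close to $C$, so they are also realized in $\mathcal M(\mathcal G_B)$. The lower bound thus applies to every method that uses only cumulants up to order $k$, even when full independence is known to hold.

## 7. Conclusions

The criterion of Tramontano, Drton and Etesami remains necessary and sufficient when independence is replaced by finitely many cumulant constraints. For every ADMG, a polynomial-time computation gives the required order to within three. The worst-case order is known exactly and grows like $2\sqrt p$. The following questions remain open.

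**The Exact Order.** We have not determined $k^*(\mathcal G)$ exactly for every graph. The instrumental variable graph has $k^*=k_0=2$, and the double confounder graph has $k^*=k_0+1$. We do not know whether larger differences occur.

**Single Effects.** Below $k^*(\mathcal G)$, some coefficients may already be identifiable. A version of the witness order for one coefficient would be useful.

**Estimation.** The equations (2.2) and (5.1) define moment estimators. It remains to be studied how to choose and weight them in finite samples.
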